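# Non-Mercer Kernels Are Polynomially Harder for Nyström than for Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Dot-product attention can approximate any continuous kernel with learned query and key features. We determine how much of this power survives when the features must be linear combinations of sections of the kernel, as in representer theorems and the Nyström method. For kernels of smoothness $r$ on $[0,1]^p\times[0,1]^p$, put $\alpha=r/p$. The worst-case uniform error with $n$ optimally chosen sections on each side is $n^{-\gamma}$ up to logarithmic factors, where

$$\gamma=\max\{0,\ \min\{2\alpha-1,\ \alpha-\tfrac14\}\}.$$

An attention head of dimension $n$ attains $O(n^{-\alpha})$. For arbitrary continuous kernels, we show that $2d-1$ sections on each side come within a factor $10\sqrt d$ of the best $d$-dimensional head. An explicit kernel shows that the order $\sqrt d$ cannot be improved with any number of sections. These results give a quantitative solution of Mazur's Problem 153 from the Scottish Book.

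## 1 Introduction

Classical kernel machines build their solutions from the sections $\kappa(\cdot,y)$ and $\kappa(x,\cdot)$ of a kernel. Transformers build theirs from freely learned features. Wright and Gonzalez (2021) brought the two together for non-Mercer kernels, which may be asymmetric or indefinite. Their Theorem 1 is a representer theorem stated in terms of kernel sections. Their Theorem 2 approximates every continuous kernel on a compact domain by a query–key product $q(x)^{\mathsf T}k(y)$. They present this second construction as an alternative to the Nyström method.

Can the approximation theorem be strengthened so that its features have the form found in the representer theorem? For Mercer kernels it can. For general continuous kernels it cannot, by classical work on the approximation problem for Banach spaces. In this paper we find how far the strengthening is possible, at every level of smoothness.

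| Smoothness $\alpha=r/p$ | Error with $n$ learned features | Worst-case error with $n$ sections, up to logarithms |
|---|---|---|
| $0<\alpha\le 1/2$ | $O(n^{-\alpha})$ | $1$ |
| $1/2<\alpha\le 3/4$ | $O(n^{-\alpha})$ | $n^{1-2\alpha}$ |
| $\alpha\ge 3/4$ | $O(n^{-\alpha})$ | $n^{1/4-\alpha}$ |

The lower bounds allow the sections and their coefficients to be chosen with full knowledge of the kernel. They therefore apply to every pivoting, sampling and regularization rule.

Section 2 reviews earlier work, and Section 3 defines the two approximation errors. Section 4 states the rates for smooth kernels. Section 5 compares the two errors without smoothness assumptions, and Section 6 lists open questions. The appendices contain the proofs.

## 2 Background and Related Work

### 2.1 Learned features

Okuno et al. (2018) approximated Mercer kernels by inner products of neural networks. Wright and Gonzalez (2021) removed the symmetry and positivity assumptions, and Altabaa and Lafferty (2024) studied such approximations further. The features in the non-Mercer results need not belong to any space generated by the kernel. Singular functions do belong to such spaces, but Jeong and Townsend (2024) show that the singular value expansion of a continuous indefinite kernel can diverge pointwise.

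### 2.2 Nyström and skeleton approximation

The Nyström method (Williams and Seeger, 2001) uses the sections at finitely many *landmarks*. Its asymmetric form is called skeleton or CUR approximation. For Lipschitz Mercer kernels in dimension $p$, it attains uniform error $O(n^{-1/p})$ (Jeong, Townsend and Wang, 2025). Algorithms and error estimates for indefinite kernels appear in Oglic and Gärtner (2019) and Cai, Nagy and Xi (2021).

For arbitrary matrices, a skeleton of maximal volume has entrywise error at most $(d+1)^2$ times that of the best rank-$d$ approximation (Goreinov and Tyrtyshnikov, 2011). With $2d-1$ rows and columns, Osinsky and Zamarashkin (2018) reduced the factor to $4d$, the best we know of. A recent preprint (arXiv:2612.08098) obtains the factor $4d$ against the smaller Hilbert numbers and shows that its order is optimal for that benchmark.

### 2.3 Mazur's problem

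Problem 153 of the Scottish Book (Mauldin, 2015) asks whether every continuous $\kappa$ on the unit square is a uniform limit of sums $\sum_i c_i\kappa(x,y_i)\kappa(x_i,y)$. Grothendieck (1955) proved this equivalent to the approximation problem for Banach spaces. He also related it to kernels whose square is zero but whose diagonal has nonzero integral.

Enflo (1973) answered the question negatively. Davie's construction (1973, 1975) gives counterexamples of every Hölder order below $1/2$, so the location of our first threshold is classical. To our knowledge, the counterexample at the threshold and the two positive exponents are new.

## 3 Two approximation errors

Let $\Omega=[0,1]^p$. We write $\|\cdot\|$ for the supremum norm of a function and $|\cdot|$ for the Euclidean norm. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$ and $r$.

**Definition 1 (Attention error).** For a continuous kernel $\kappa$, let

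$$a_d(\kappa)=\inf\Big\|\kappa(x,y)-\sum_{i=1}^d q_i(x)k_i(y)\Big\|,$$

where the infimum is over continuous $q_i,k_i$. By universal approximation, two-layer networks of unrestricted width give the same infimum.

**Definition 2 (Nyström error).** Let

$$\nu_n(\kappa)=\inf\Big\|\kappa(x,y)-\sum_{i,j=1}^n\kappa(x,y_j)\,U_{ji}\,\kappa(x_i,y)\Big\|,$$

where the infimum is over all landmarks $x_i,y_j$ and all *core matrices* $U\in\mathbb R^{n\times n}$.

**Definition 3 (Smooth kernels).** For $r>0$, set $\ell=\lfloor r\rfloor+1$ and $\alpha=r/p$. The class $\mathcal K_r$ consists of the continuous $\kappa:\Omega^2\to\mathbb R$ such that $\|\kappa\|\le1$ and

$$|\Delta_h^\ell\kappa(z)|\le|h|^r\qquad\text{whenever }z,\ z+\ell h\in\Omega^2.$$

Here $\Delta_hf(z)=f(z+h)-f(z)$.

This is the Hölder–Zygmund ball, which is equivalent to the Hölder ball for noninteger $r$. By Jackson's theorem, polynomials of degree less than $k$ in each coordinate approximate its members within $O(k^{-r})$. Such polynomials have rank at most $k^p$, so

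$$a_d(\kappa)\lesssim d^{-\alpha}\qquad(\kappa\in\mathcal K_r).\tag{1}$$

*Remark 1.* Every continuous kernel on $\Omega^2$ reproduces a pair of Banach spaces in the sense of Wright and Gonzalez. Take the closed span of the sections $\kappa(\cdot,y)$ in $C(\Omega)$, and realize its dual as the functions $\int\kappa(x,\cdot)\,d\mu(x)$ for signed measures $\mu$. All our examples thus lie within their framework.

## 4 Nyström rates for smooth kernels

We begin with the range in which kernel sections fail altogether.

**Proposition 1.** *If $\alpha\le1/2$, there is an explicit kernel $\kappa\in C\mathcal K_r$ such that*

$$\int_\Omega\kappa(z,z)\,dz=1,\qquad\int_\Omega\kappa(x,z)\kappa(z,y)\,dz=0\quad\text{for all }x,y.\tag{2}$$

*Consequently, $\nu_n(\kappa)\ge1$ for every $n$.*

The proof is in Appendix A. Our main result covers every $\alpha$.

**Theorem 1.** *Let $\gamma=\max\{0,\min\{2\alpha-1,\alpha-\frac14\}\}$.*

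*(a) There is a symmetric $\kappa\in\mathcal K_r$ such that $\nu_n(\kappa)\ge c\,n^{-\gamma}(\log n)^{-C}$ for all $n\ge2$.*

*(b) Every $\kappa\in\mathcal K_r$ satisfies $\nu_n(\kappa)\le C\,n^{-\gamma}(\log n)^{C}$ for all $n\ge2$.*

*For $\alpha\le1/2$, both statements hold without logarithms.*

The proof is in Appendix B.

*Remark 2.* For integer $r>p/2$, the kernel constructed for (a) has Lipschitz derivatives of order $r-1$. In particular, the Nyström rate for Lipschitz kernels on the unit square is $n^{-3/4}$ up to logarithms. Positive semidefiniteness improves this to $O(n^{-1})$, while symmetry alone gives no improvement in the exponent.

*Remark 3.* The landmarks in (b) are drawn from a distribution that does not depend on $\kappa$. The core is computed from polynomially many values of $\kappa$, including values outside the chosen sections.

## 5 How much can learned features gain on an arbitrary kernel?

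Without smoothness, we can compare the two errors directly and determine the largest gap up to a constant factor.

**Theorem 2.** *Every continuous kernel on a product of two compact spaces satisfies*

$$\nu_{2d-1}(\kappa)\le10\sqrt d\;a_d(\kappa)\qquad(d\ge1).$$

*Conversely, there is a continuous kernel on $[0,1]^2$ with $a_d(\kappa)\le C/\sqrt d$ for all $d$ and $\nu_n(\kappa)\ge1$ for all $n$.*

The proof is in Appendix C.

*Remark 4.* The upper bound uses the ridge core $K^{\mathsf T}(\tau^2I+KK^{\mathsf T})^{-1}$, where $K=(\kappa(x_i,y_j))$. It uses the same number of landmarks as Osinsky and Zamarashkin (2018) and replaces their factor $4d$ by $10\sqrt d$. Its rank can be $2d-1$, whereas theirs is at most $d$.

*Remark 5.* Mazur's question has a positive answer for $\kappa$ whenever $\liminf_d\sqrt d\,a_d(\kappa)=0$. By the second statement, boundedness of $\sqrt d\,a_d(\kappa)$ is not enough.

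## 6 Conclusion

Over the classes $\mathcal K_r$, universal approximation by query–key products can be put in representer form exactly when $r>p/2$. Even then, the restriction costs a polynomial factor in the worst-case error. Up to logarithms this factor is at least $n^{1/4}$, however large $r$ is. The comparison counts features and does not account for the cost of learning them.

Three questions remain: (1) which logarithmic factors in Theorem 1 are necessary; (2) whether a core computed from the sampled block alone attains the same exponents; and (3) whether, for even $p$, the endpoint example can be made $C^{p/2}$ in the classical sense.

## A Proof of Proposition 1

### A.1 Preliminaries

We use the telescoping traces of Enflo and Davie, with Davie's block sizes $3\cdot2^k$. Replacing his random choices by mutually unbiased bases avoids a logarithmic loss.

**Lemma 1.** *For $k\ge0$, there are matrices $A_k\in\mathbb R^{3\cdot2^k\times2^{k+1}}$ and $B_k\in\mathbb R^{3\cdot2^k\times2^k}$, with orthonormal columns and $A_k^{\mathsf T}B_k=0$, such that:*

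1. *the entries of $D_k=2^{-k-1}A_kA_k^{\mathsf T}-2^{-k}B_kB_k^{\mathsf T}$ are $O(2^{-3k/2})$;*
2. *the entries of $A_kB_{k+1}^{\mathsf T}$ are $O(2^{-k/2})$.*

*Proof.* The space $\mathbb R^{16}$ has nine mutually unbiased bases (Calderbank et al., 1997). In particular, there are orthogonal matrices $V_1,\dots,V_6$ such that every entry of $V_aV_b^{\mathsf T}$ is $\pm1/4$ when $a\ne b$. Write $k=4t+e$ with $0\le e\le3$, and set

$$V_{i,k}=I_{2^e}\otimes V_{i+3(k\bmod2)}^{\otimes t}\qquad(i=1,2,3).$$

Let $\omega_1,\omega_2,\omega_3$ be the rows of a $3\times2$ matrix whose columns are orthonormal and orthogonal to $(1,1,1)$. Then $\omega_i\cdot\omega_j=\delta_{ij}-1/3$.

Define the $i$th block row of $A_k$ to be $\omega_i\otimes V_{i,k}$, and that of $B_k$ to be $V_{i,k}/\sqrt3$. The orthogonality relations follow from $\sum_i\omega_i^{\mathsf T}\omega_i=I$ and $\sum_i\omega_i=0$.

The $(i,j)$ block of $D_k$ is $2^{-k-1}(\delta_{ij}-1)V_{i,k}V_{j,k}^{\mathsf T}$. Each block of $A_kB_{k+1}^{\mathsf T}$ has the form $Z\otimes(V_aV_b^{\mathsf T})^{\otimes t}$, with $a\ne b$ and $\|Z\|_{\rm op}\le1$. Both entry bounds follow from $4^{-t}\lesssim2^{-k/2}$. ∎

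Regard $A_k$ and $B_k$ as maps into the summand $H_k=\mathbb R^{3\cdot2^k}$ of $\bigoplus_kH_k$. We say that the coordinates of $H_k$ have *level* $k$. Define

$$S_k=2^{-k-1}(A_k+B_{k+1})(A_k-B_{k+1})^{\mathsf T}.$$

Since $(A_k-B_{k+1})^{\mathsf T}(A_l+B_{l+1})=0$ for all $k,l$, we have

$$S_kS_l=0,\qquad\operatorname{tr}S_k=0.\tag{3}$$

### A.2 Main proof

The matrix $S=\sum_{k\ge0}S_k$ is block tridiagonal and satisfies $S^2=0$. Its first diagonal block is $A_0A_0^{\mathsf T}/2$, which has trace one. Its other diagonal blocks are the $D_k$, which have trace zero. By Lemma 1, its entries involving level $k$ are $O(2^{-3k/2})$.

Take compactly supported orthonormal wavelets of class $C^\ell$ on $\mathbb R^p$, obtained as tensor products of those of Daubechies (1988). Assign to each coordinate $a$ of level $k$ a distinct wavelet $\varphi_a$, supported inside $\Omega$, at scale $2^{-\lfloor k/p\rfloor-j_0}$. There are enough of these if $j_0$ is a large constant. Put

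$$\kappa(x,y)=\sum_{a,b}S_{ab}\varphi_a(x)\varphi_b(y).$$

Let $g_k$ collect the terms in which the larger of the two levels is $k$. Wavelets at one scale have bounded overlap, and those assigned to level $k$ have size $O(2^{k/2})$. Hence $\|g_k\|\lesssim2^{-k/2}$, and the derivatives of $g_k$ of order $\ell$ are $O(2^{-k/2+k\ell/p})$. The series $\sum_kg_k$ converges uniformly. Since $r/p\le1/2$ and $\ell>r$,

$$|\Delta_h^\ell\kappa|\lesssim\sum_k2^{-kr/p}\min\{1,(2^{k/p}|h|)^\ell\}\lesssim|h|^r$$

on all of $\mathbb R^{2p}$.

Integrating each $g_k(z,z)$ gives the first identity in (2). The integral operator of $\kappa$ has square zero because $S^2=0$. The kernel of this square is continuous, which gives the second identity.

By that identity, every Nyström approximant has integral zero along the diagonal. Its distance from $\kappa$ is therefore at least one. ∎

## B Proof of Theorem 1

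Sections B.1 and B.2 assume $\alpha>1/2$. For the lower bound, we stop the preceding construction at a finite level. The square is then small but nonzero, and a large core could exploit it. We prevent this by adding two blocks on which any such core produces a large error.

### B.1 Preliminaries

**Lemma 2.** *Let $m=2^K$ be sufficiently large, $n\le cm$ and $L=\log m$. There is an orthogonal matrix $O=(B,E,F,W,W')$, with five blocks of size $5m\times m$, that has the following properties. Write*

$$\Pi=EE^{\mathsf T}+FF^{\mathsf T},\qquad\Gamma=EF^{\mathsf T}-FE^{\mathsf T}.$$

1. *All entries of $O$, $A_{K-1}B^{\mathsf T}$, $\Gamma$ and $(\Pi+\Gamma)/2-BB^{\mathsf T}$ are at most $C\sqrt{L/m}$ in absolute value.*
2. *If $z$ has at most $n$ nonzero coordinates, then $|W^{\mathsf T}z|^2$ and $|W'^{\mathsf T}z|^2$ are at least $|z|^2/10$.*

*Proof.* Draw $O$ from Haar measure on $SO(5m)$. A function that is $2$-Lipschitz in the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-c'ms^2}$, for an absolute $c'>0$ (Meckes, 2019, Chapter 5).

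Each entry in part 1 is such a function and has mean zero. For the last two matrices, this holds because they have the form $O\Lambda O^{\mathsf T}$ with $\|\Lambda\|_{\rm op}\le1$ and $\operatorname{tr}\Lambda=0$. A union bound proves part 1 with probability at least $3/4$.

For part 2 we use the usual net argument (Baraniuk et al., 2008). For a fixed unit vector $z$, the function $|W^{\mathsf T}z|^2$ is $2$-Lipschitz with mean $1/5$. Take a $1/4$-net of the unit sphere on each support of size $n$, using at most $\binom{5m}{n}9^n$ points in total. If $c$ is small, then with probability at least $3/4$ all deviations on these nets are at most $1/20$, for both $W$ and $W'$. The deviations on the whole spheres are then at most $1/10$. ∎

### B.2 A hard kernel for a given number of landmarks

**Lemma 3.** *For each $n\ge2$, there is a smooth $\kappa\in\mathcal K_r$ with $\nu_n(\kappa)\gtrsim n^{-\gamma}/\log n$. Its extension by zero satisfies the bounds of Definition 3 on $\mathbb R^{2p}$.*

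*Proof.* Choose $m=2^K$ as permitted by Lemma 2, with $m\asymp n$ if $\alpha\ge3/4$ and $m\asymp n^2$ otherwise.

**The matrix.** Work in

$$H_0\oplus\dots\oplus H_{K-1}\oplus H\oplus\mathbb R^m\oplus\mathbb R^m,\qquad H=\mathbb R^{5m}.$$

Give the last three summands level $K$, and let $P,Q$ be the inclusions of the last two. The blocks of Lemma 2 map into $H$, and we use $B$ in place of $B_K$ when defining $S_{K-1}$. With $\sigma^2=nm^{-5/2}$, set

$$T=\sum_{k<K}S_k+\frac{\Pi+\Gamma}{2m}+\sigma\,(PW^{\mathsf T}+W'Q^{\mathsf T}).$$

The identities (3) remain valid. By orthogonality, the only nonzero product in the expansion of $T^2$ is the square of the middle term. Since $\Gamma^2=-\Pi$, we obtain

$$\operatorname{tr}T=1,\qquad T^2=\frac{\Gamma}{2m^2}.\tag{4}$$

Also,

$$P^{\mathsf T}T=\sigma W^{\mathsf T},\qquad TQ=\sigma W',\qquad P^{\mathsf T}TQ=0.\tag{5}$$

Nonzero entries of $T$ join equal or adjacent levels. Put $\beta=\sigma m=n^{1/2}m^{-1/4}$, so that $\beta\gtrsim1$. By Lemmas 1 and 2, the entries involving level $k$ are $O(\beta\sqrt L\,2^{-3k/2})$.

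**The kernel.** Let $\theta=(\alpha-\frac12)/(\alpha+1)>0$ and $w_k=2^{-k-\theta(K-k)}$. Then $\sum_{k\le K}2^kw_k\lesssim1$. Dyadic cubes of total volume at most one can be packed into $\Omega$ in decreasing order of size. We can therefore give each coordinate $a$ of level $k$ its own cube, of volume $\asymp w_k$.

Let $\varphi_a$ be a rescaled copy of a fixed smooth bump, supported inside that cube and normalized in $L^2$. Define

$$\kappa_T(x,y)=\sum_{a,b}T_{ab}\varphi_a(x)\varphi_b(y).$$

A term involving level $k$ has amplitude $O(|T_{ab}|/w_k)$ and length scale $\asymp w_k^{1/p}$. Its supremum and its difference quotients $|\Delta_h^\ell(\cdot)|/|h|^r$ are thus at most a constant times

$$\beta\sqrt L\,2^{-3k/2}w_k^{-1-\alpha}=\beta\sqrt L\,m^{\alpha-1/2}.$$

The terms have disjoint supports, so at most $\ell+1$ of them contribute to any one difference. Hence

$$\kappa_T/M\in\mathcal K_r\qquad\text{for some }M\asymp\sqrt{nL}\;m^{\alpha-3/4}.\tag{6}$$

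**The error.** In the orthonormal system $(\varphi_a)$, each section of $\kappa_T$ is a multiple of one row or column of $T$. Any approximant with $n$ landmarks on each side therefore has coefficient matrix $TUT$, where $U$ has at most $n$ nonzero rows and $n$ nonzero columns.

Let $\varepsilon$ be its uniform error. Integrating the error along the diagonal, and its square over $\Omega^2$, gives

$$|1-\operatorname{tr}(UT^2)|\le\varepsilon,\qquad\|T-TUT\|_F\le\varepsilon.\tag{7}$$

Let $U_0$ be the $(H,H)$ block of $U$. Apply part 2 of Lemma 2 to the columns of $U_0W'$, and then to the rows of $U_0$. Together with (5) and (7), this yields

$$\varepsilon\ge\sigma^2\|W^{\mathsf T}U_0W'\|_F\ge\frac{\sigma^2}{10}\|U_0\|_F.$$

Since $U_0$ has at most $n^2$ nonzero entries, (4) and part 1 of Lemma 2 give

$$|\operatorname{tr}(UT^2)|\lesssim n\|U_0\|_F\sqrt L\,m^{-5/2}\lesssim\sqrt L\,\varepsilon.$$

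Now (7) forces $\varepsilon\gtrsim L^{-1/2}$. By (6),

$$\nu_n(\kappa_T/M)\gtrsim\frac{m^{3/4-\alpha}}{\sqrt n\,L}\asymp\frac{n^{-\gamma}}{\log n}.\qquad∎$$

### B.3 Proof of part (a)

Suppose $\alpha>1/2$, and let $\kappa_k$ be the kernel of Lemma 3 for $n=2^k$. Choose dyadic cubes $C_k,C_k'\subset\Omega$, for $k\ge1$, with pairwise disjoint interiors and $\operatorname{vol}C_k=\operatorname{vol}C_k'=v_k\asymp k^{-2}$. Place a rescaled copy of $v_k^\alpha\kappa_k$ on $C_k\times C_k'$, and its transpose on $C_k'\times C_k$. Their sum $\kappa$ is continuous and symmetric, and it belongs to $(\ell+1)\mathcal K_r$.

On $C_k\times C_k'$, the product $\kappa(x,y_j)\kappa(x_i,y)$ vanishes unless $x_i\in C_k$ and $y_j\in C_k'$. Restricting an approximant to this block shows that $\nu_n(\kappa)\ge v_k^\alpha\nu_n(\kappa_k)$. Take $k=\lceil\log_2n\rceil$ and divide $\kappa$ by $\ell+1$.

For $\alpha\le1/2$, use the same argument with one pair of cubes and a constant multiple of the kernel of Proposition 1. ∎

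### B.4 Proof of part (b)

For $\alpha\le1/2$, the zero approximant suffices. Assume $\alpha>1/2$, let $t$ be a large integer, and put

$$L=\log t,\qquad\rho=t^{-\gamma}=\max\{t^{1-2\alpha},\,t^{1/4-\alpha}\}.$$

We obtain error $O(\rho L^{5/2})$ with $O(tL)$ landmarks. Taking $t\asymp n/\log n$ then proves (b).

The construction starts from about $t^2$ sections and a truncated pseudoinverse, as in Goreinov, Tyrtyshnikov and Zamarashkin (1997). We then thin it by unbiased sampling, in the spirit of Maurey's empirical method. The functions sampled are differences of nearby sections.

**Step 1: Hierarchical interpolation.** Partition $\Omega$ into $N_j=2^{jp}$ dyadic cubes, with the partitions nested in $j$. In each cube, place a rescaled copy of a fixed tensor grid of $\ell^p$ interior nodes. Let $I_j$ be piecewise interpolation at these nodes by polynomials of degree less than $\ell$ in each coordinate, and let $I_{-1}=0$. These operators are uniformly bounded and satisfy $I_jI_{j-1}=I_{j-1}$.

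By Whitney's theorem (Brudnyi, 1970), a continuous function on a cube whose $\ell$th differences are bounded by $\delta$ is within $O(\delta)$ of a polynomial of degree less than $\ell$. Every section $f$ of $\kappa$ therefore satisfies

$$\|f-I_jf\|\lesssim N_j^{-\alpha}.\tag{8}$$

For a node $z_\lambda$ of level $|\lambda|=j$, let $\psi_\lambda$ be its Lagrange basis function, and set $\vartheta_\lambda(f)=(f-I_{j-1}f)(z_\lambda)$. Each $\vartheta_\lambda$ combines $O(1)$ point evaluations with bounded coefficients, and

$$I_Jf=\sum_{|\lambda|\le J}\vartheta_\lambda(f)\psi_\lambda.$$

Take the least $J$ with $N_J\ge t^2$. For indices of level at most $J$, define

$$u_\lambda(x)=\vartheta_\lambda(\kappa(x,\cdot)),\qquad v_\mu(y)=\vartheta_\mu(\kappa(\cdot,y)),\qquad G_{\mu\lambda}=\vartheta_\mu(u_\lambda)=\vartheta_\lambda(v_\mu).$$

Each $u_\lambda$ and $v_\mu$ is a bounded combination of $O(1)$ sections. At level $j$, these functions have supremum norm $O(N_j^{-\alpha})$. There are $O(N_J)$ indices, so (8) gives, in vector notation,

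$$u(x)=G^{\mathsf T}\psi(x)+e(x),\qquad v(y)=G\psi(y)+e'(y),\qquad|e|,|e'|\lesssim N_J^{1/2-\alpha}\le\rho.$$

Moreover, $|\psi(x)|\lesssim\sqrt L$. The function $\psi(x)^{\mathsf T}G\psi(y)$ equals $(I_J\otimes I_J)\kappa$, which is within $O(N_J^{-\alpha})$ of $\kappa$.

**Step 2: The core.** Obtain $U$ from the singular value decomposition of $G$ by inverting the singular values greater than $\rho$ and discarding the others. In operator norm, $U$ is bounded by $1/\rho$, both $GU$ and $UG$ by $1$, and $G-GUG$ by $\rho$. Expanding $u$ and $v$ as above yields

$$|\kappa(x,y)-u(x)^{\mathsf T}Uv(y)|\lesssim\rho L,\qquad|U^{\mathsf T}u(x)|,\ |Uv(y)|\lesssim\sqrt L.\tag{9}$$

**Step 3: Sampling.** Put $\pi_j=\min\{1,t/N_j\}$. Let all $\xi_\lambda,\eta_\mu$ be independent, with each variable of level $j$ equal to $1/\pi_j$ with probability $\pi_j$ and to zero otherwise. Define

$$\hat\kappa(x,y)=\sum_{\lambda,\mu}\xi_\lambda u_\lambda(x)\,U_{\lambda\mu}\,\eta_\mu v_\mu(y).$$

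By Markov's inequality, $\hat\kappa$ uses $O(tL)$ landmarks with probability at least $1/2$.

Fix $(x,y)$. The estimates below hold outside an event of probability at most $t^{-b}$, for any prescribed $b$ and large $t$, with constants depending on $b$.

Let $\tilde u_\lambda=(\xi_\lambda-1)u_\lambda(x)$ and $\tilde v_\mu=(\eta_\mu-1)v_\mu(y)$. These variables are independent and centered, and they vanish at levels with $N_j\le t$. At every other level $j$,

$$|\tilde u_\lambda|,|\tilde v_\mu|\lesssim\frac{N_j^{1-\alpha}}t\lesssim\rho,\qquad\mathbb E\tilde u_\lambda^2,\ \mathbb E\tilde v_\mu^2\lesssim s_j^2:=\frac{N_j^{1-2\alpha}}t.$$

The sequence $s_j$ decreases. Since $t<N_j\lesssim t^2$,

$$\sqrt{N_j}\,s_j^2=\frac{N_j^{3/2-2\alpha}}t\lesssim\max\{t^{1/2-2\alpha},t^{2-4\alpha}\}=\rho^2.\tag{10}$$

We have

$$\hat\kappa-u^{\mathsf T}Uv=\tilde u^{\mathsf T}Uv+u^{\mathsf T}U\tilde v+\tilde u^{\mathsf T}U\tilde v.$$

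By Hoeffding's inequality and (9), the first two terms are $O(\rho L)$.

For the third term, first consider the pairs with $|\lambda|=j\le|\mu|$, where $N_j>t$. Let $\tilde u^{(j)}$ be the level-$j$ part of $\tilde u$, and put $w=U^{\mathsf T}\tilde u^{(j)}$. By Chernoff's inequality, only $O(t)$ of the $\xi_\lambda$ at this level are nonzero. Hence

$$|\tilde u^{(j)}|^2\lesssim\big(t(N_j/t)^2+N_j\big)N_j^{-2\alpha}\lesssim N_js_j^2,$$

and $|w|\lesssim\sqrt{N_j}\,s_j/\rho$. Each column of $U$ has norm at most $1/\rho$, so Hoeffding's inequality and a union bound give $\max_\mu|w_\mu|\lesssim\sqrt L$.

Condition on $\xi$. Bernstein's inequality and (10) now give

$$\Big|\sum_{|\mu|\ge j}w_\mu\tilde v_\mu\Big|\lesssim\sqrt L\,s_j|w|+L\rho\max_\mu|w_\mu|\lesssim\rho L^{3/2}.$$

Sum over the $O(L)$ levels. The pairs with $|\mu|<|\lambda|$ are handled in the same way, with $\xi$ and $\eta$ exchanged. With (9), this proves

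$$|\kappa(x,y)-\hat\kappa(x,y)|\lesssim\rho L^{5/2}.\tag{11}$$

**Step 4: Uniformity.** For every outcome, $\hat\kappa$ is a combination of products of sections whose coefficients have absolute sum at most $t^{O(1)}$. By (8), there is a deterministic level $J'$, with $N_{J'}=t^{O(1)}$, such that $g=\kappa-\hat\kappa$ satisfies

$$\|g-(I_{J'}\otimes I_{J'})g\|\le\rho.$$

The interpolant is bounded by a constant times the maximum of $|g|$ over pairs of nodes of level $J'$. Choose $b$ so large that (11) holds at all these pairs with probability at least $3/4$. Some outcome then has both $O(tL)$ landmarks and $\|g\|\lesssim\rho L^{5/2}$. ∎

## C Proof of Theorem 2

The second statement follows from (1) and Proposition 1, with $p=1$ and $r=1/2$. For the first, we apply the maximal-volume and oversampling ideas cited in Section 2.2 to a regularized volume.

Fix $\varepsilon>a_d(\kappa)$ and put $\tau=\sqrt{12d}\,\varepsilon$. For a square matrix $G$, the Cauchy–Binet formula gives

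$$\Phi(G):=\det(I+GG^{\mathsf T})=\sum_{|X|=|Y|}(\det G_{X,Y})^2,$$

where the empty minor equals one. By compactness, we can choose $2d-1$ landmarks on each side, allowing repetitions, so that $G=(\kappa(x_i,y_j)/\tau)$ maximizes $\Phi$.

Given $(x,y)$, append these two points to form the $2d\times2d$ matrix

$$G'=\begin{pmatrix}G&v\\u^{\mathsf T}&\kappa(x,y)/\tau\end{pmatrix},\qquad u_j=\frac{\kappa(x,y_j)}\tau,\quad v_i=\frac{\kappa(x_i,y)}\tau.$$

**An upper bound on $\Phi(G')$.** Draw a minor of $G'$ with probability proportional to its square, and let $k$ be its order. Let $\sigma_i$ be the singular values of $G'$. Differentiating $\log\det(I+zG'G'^{\mathsf T})$ at $z=1$ gives

$$\mathbb Ek=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\le d+\sum_{i>d}\sigma_i^2\le d+\frac{4d^2\varepsilon^2}{\tau^2}=\frac{4d}3.$$

The second inequality is the Eckart–Young theorem, since $G'$ is entrywise within $\varepsilon/\tau$ of a matrix of rank at most $d$.

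Delete a uniformly random row and an independent uniformly random column of $G'$. A minor of order $k$ survives with probability $(1-k/(2d))^2$. Maximality and Jensen's inequality give

$$\Phi(G)\ge\Phi(G')\,\mathbb E\Big(1-\frac k{2d}\Big)^2\ge\frac{\Phi(G')}9.$$

**A lower bound on $\Phi(G')$.** We have

$$\Phi(G)=\det\begin{pmatrix}I&G\\-G^{\mathsf T}&I\end{pmatrix}.$$

In the corresponding matrix for $G'$, the Schur complement of this principal submatrix is

$$\begin{pmatrix}1+u^{\mathsf T}(I+G^{\mathsf T}G)^{-1}u&s\\-s&1+v^{\mathsf T}(I+GG^{\mathsf T})^{-1}v\end{pmatrix},$$

where

$$s=\kappa(x,y)/\tau-u^{\mathsf T}G^{\mathsf T}(I+GG^{\mathsf T})^{-1}v.$$

Thus $1+s^2\le\Phi(G')/\Phi(G)\le9$.

The quantity $\tau s$ is exactly the error at $(x,y)$ of the approximant with the core in Remark 4. That core does not depend on $(x,y)$, so

$$\nu_{2d-1}(\kappa)\le\sqrt8\,\tau=\sqrt{96d}\,\varepsilon<10\sqrt d\,\varepsilon.$$

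Letting $\varepsilon$ decrease to $a_d(\kappa)$ completes the proof. ∎
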